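\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Low}{\mathsf{Low}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\shift}{\mathrm{shift}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\gap}{\mathrm{gap}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}

\title{A Characterization of the Dependent Data\\ on Which Differential Privacy Generalizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On independent data, answers that are differentially private and accurate on the sample are also accurate on the distribution. We determine how far this ``transfer theorem'' extends to dependent data. For a stationary source over a finite alphabet, we show: 1) pure differential privacy has a transfer theorem for low-sensitivity queries \emph{if and only if} the source is Bernoulli, that is, a stationary coding of an i.i.d.\ process, and 2) it has one for sliding-window linear queries \emph{if and only if} the source is a Kolmogorov process. Both results come from a finite-sample analysis, valid for every data distribution, of how far a private transcript can move the posterior on datasets.

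Approximate differential privacy obeys the same characterization on sources without long-range redundancy. These include all hidden Markov sources and all $\beta$-mixing sources, at any mixing rate. In general it does not. For every $\delta_n=e^{-o(n)}$ we construct a Bernoulli source on which an $(o(1),\delta_n)$-private mechanism overfits by $1/2-o(1)$.
\end{abstract}

\section{Introduction}

An analyst who chooses each question after seeing the earlier answers can overfit a dataset. Differential privacy is a general remedy. The \emph{transfer theorem} of Dwork et al.\ \cite{DFH15a} and Bassily et al.\ \cite{BNS16} says that if an interaction is $\epsilon$-differentially private, then its error on the distribution exceeds its error on the sample by only $O(\epsilon)$. The theorem assumes that the records are independent. Text, sensor readings and economic time series are not, and they are often the datasets that are hardest to collect again.

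Some assumption is needed: if all records are copies of one coin flip, even a single fixed query fails to generalize. The question is which one.
\begin{center}
\emph{On which data distributions does differential privacy guarantee generalization?}
\end{center}
Adaptive analysis of dependent data was taken up by Bassily and Freund \cite{BF16}, and this question was studied directly by Kontorovich, Sadigurschi and Stemmer \cite{KSS22}. Sufficient conditions and individual counterexamples are known. To our knowledge, no condition on the data was known to be both necessary and sufficient.

We give such conditions. For an arbitrary distribution, pure privacy generalizes exactly when a transport--information inequality holds, and approximate privacy generalizes exactly when an isoperimetric inequality holds (Theorem~\ref{thm:general}). For stationary sources we go on to identify the answer with classical classes from ergodic theory.

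\begin{center}
\begin{tabular}{lll}
\hline
Guarantee & Holds if and only if & \\
\hline
Pure privacy, low-sensitivity queries & the source is Bernoulli & Theorem~\ref{thm:pure}\\
Pure privacy, window queries & its one-sided tail is trivial & Theorem~\ref{thm:pure}\\
Privacy hides every fixed window & its two-sided tail is trivial & Theorem~\ref{thm:record}\\
\hline
\end{tabular}
\end{center}

The first two rows also hold for approximate privacy when the source has no long-range redundancy (Theorem~\ref{thm:approx}). On every Bernoulli source of this kind, the Gaussian mechanism answers nearly $n^2$ adaptive queries, as it does on independent data. Without that hypothesis, any $\delta$ that is not exponentially small can destroy generalization (Theorem~\ref{thm:sep}), and the Gaussian mechanism can fail after $O(n\log^3 n)$ queries (Theorem~\ref{thm:gauss}).

\subsection{Proof Techniques}

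\paragraph{Prior Work}
Kontorovich et al.\ \cite{KSS22} measure dependence by a coefficient $\psi$, which compares the marginal law of a record with its law given all other records. They prove a transfer theorem with excess error $O(\epsilon+\psi)$, and show that the term $\psi$ is needed for some distributions. For a stationary source that is not i.i.d., however, $\psi$ stays bounded away from zero, so this bound does not vanish with $\epsilon$. Discarding most records can reduce $\psi$, but a general low-sensitivity query cannot be evaluated on what remains.

A second route uses the fact that a pure $\epsilon$-private mechanism has max-information at most $\epsilon n$ on every distribution \cite{DFH15b}. This gives generalization whenever all queries have exponentially small deviation probabilities. That condition is not necessary, since some Bernoulli sources violate it \cite{MS94}. The max-information bound also fails for approximate privacy on dependent data \cite{De12,RRST16}.

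\paragraph{Our Approach}
We build on the proof of the i.i.d.\ transfer theorem by Jung, Ligett, Neel, Roth, Sharifi-Malvajerdi and Shenfeld \cite{JLN20}. They redraw the dataset from its posterior once the transcript is fixed, and conclude that accurate answers track posterior means. It then remains to compare the posterior with the prior. The first step does not use independence. So our question becomes: which priors can a private transcript move?

For low-sensitivity queries, the relevant distance between posterior and prior is Ornstein's $\bar d$-distance. Ergodic theory has long studied this distance for another posterior, the law of the next $n$ symbols given the infinite past. We show that, as $\epsilon\to0$, the worst private transcript and the past move the prior equally far, up to a constant factor. In one direction, the past carries only $o(n)$ nats about the dataset. A private mechanism can therefore pick a query that overfits almost as well as one chosen with knowledge of the past. In the other direction, we reveal the resampled dataset block by block. A private transcript adds little to what the earlier blocks already say about the next one.

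Approximate privacy has one more ability: it can publish a codeword of a code with large distance. We construct a Bernoulli source whose samples behave like such codewords at infinitely many scales.

\subsection{Further Related Work}

Bassily and Freund \cite{BF16} restrict the analyst to concentrated queries. Rapoport, Cohen and Stemmer \cite{RCS25} show that natural mechanisms can answer only $O(n)$ queries in that model. Shenfeld and Ligett \cite{SL19} characterize the \emph{mechanisms} that generalize on linear queries by a posterior stability condition, and Lemma~\ref{lem:transfer} is in the same spirit. Our concern is to characterize the \emph{data}. Bounds on bias through mutual information are due to Russo and Zou \cite{RZ16} and Xu and Raginsky \cite{XR17}. The latter also use the variational description of the exponential mechanism \cite{MT07} that appears in Lemma~\ref{lem:privatize}.

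The ergodic theory we use is classical. That Bernoulli sources are those barely moved by a small amount of information is Thouvenot's notion of extremality; see \cite{KM10,Aus18} and the related blowing-up property of \cite{MS94}. The block coupling in Lemma~\ref{lem:blocks} follows Ornstein \cite{Orn74} and Marton \cite{Mar96}. Our redundancy parameter is a relative of erasure entropy \cite{VW08}. De \cite{De12} and Rogers et al.\ \cite{RRST16} used codes to show that approximate privacy can leak much information on non-product distributions. That a Bernoulli source can be highly redundant goes back to Ornstein and Weiss \cite{OW75}.

\section{Preliminaries}

The alphabet $\cX$ is finite, and logarithms are natural. A dataset $S=(S_1,\dots,S_n)$ is drawn from a distribution $\cP$ on $\cX^n$, which need not be a product. Two datasets are \emph{neighbors} if they differ in one coordinate. A mechanism $M$ is $(\epsilon,\delta)$-differentially private \cite{DMNS06} if
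\[\Pr[M(x)\in E]\le e^\epsilon\Pr[M(x')\in E]+\delta\]
for all neighbors $x,x'$ and events $E$. Privacy is \emph{pure} when $\delta=0$. Rearranging gives $\TV(M(x),M(x'))\le 1-e^{-\epsilon}+\delta\le\epsilon+\delta$ for neighbors.

A query is a function $q:\cX^n\to[0,1]$, and $q(\nu)$ denotes its mean under a distribution $\nu$. We consider two classes $\cF$ of queries, and write $\Delta$ for a bound on their sensitivity.
\begin{itemize}
\item $\Low$ consists of the \emph{low-sensitivity queries}, which change by at most $\Delta=1/n$ between neighbors.
\item $\Win_b$ consists of the \emph{window queries} $q(x)=\frac1n\sum_{i=1}^{n-b+1}q_i(x_i,\dots,x_{i+b-1})$ with $q_i:\cX^b\to[0,1]$. Here $\Delta=b/n$. For $b=1$ these are the usual statistical queries on time-stamped records.
\end{itemize}
Each class is a polytope. Let $d_\cF(\nu,\nu')=\max_{q\in\cF}(q(\nu)-q(\nu'))$. By Kantorovich duality, $d_\Low$ is the distance $\bar d$: the least expected fraction of disagreeing coordinates in a coupling of $\nu$ and $\nu'$. In particular $\bar d\le\TV$. The distance $d_{\Win_b}$ is $1/n$ times the sum of the total variation distances between the window marginals. Both are symmetric.

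A mechanism holding $S$ and an adaptive analyst, who may know $\cP$, produce a transcript $\Pi=((q_1,a_1),\dots,(q_k,a_k))$ with $q_j\in\cF$ and $a_j\in[0,1]$.

\begin{definition}
The \emph{transfer gap} is
\[\gap_\cF(\epsilon,\delta)=\sup\ \E\Big[\max_j|a_j-q_j(\cP)|-\max_j|a_j-q_j(S)|\Big].\]
The supremum is over all $k$, all analysts, and all mechanisms whose transcripts are $(\epsilon,\delta)$-differentially private.
\end{definition}

The next definition is an averaged form of the posterior sensitivity of \cite{JLN20}.

\begin{definition}
For a random variable $W$ jointly distributed with $S$, let $\cQ_W=\law(S\mid W)$ and
\[\shift_\cF(W)=\E\, d_\cF(\cQ_W,\cP).\]
Let $\post_\cF(\epsilon,\delta)$ be the supremum of $\shift_\cF(M(S))$ over $(\epsilon,\delta)$-differentially private $M$.
\end{definition}

All our distances are convex. Hence conditioning on more can only increase the expected distance from a conditional law to a fixed law. We refer to this as \emph{convexity}.

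A \emph{source} is a stationary $\cX$-valued process $(S_i)_{i\in\mathbb Z}$. We write $S_i^j=(S_i,\dots,S_j)$ and $\cP_m=\law(S_1^m)$. The dataset is $S=S_1^n$, so $\cP=\cP_n$. The notations $S_{\le i}$, $S_{<i}$ and $S_{\ge i}$ always denote half-infinite sequences.

\begin{definition}
A source has \emph{pure transfer} for $\cF$ if $\lim_{\epsilon\to0}\limsup_{n\to\infty}\gap_\cF(\epsilon,0)=0$. It has \emph{approximate transfer} if $\lim_{\epsilon,\delta\to0}\limsup_{n\to\infty}\gap_\cF(\epsilon,\delta)=0$.
\end{definition}

A source is \emph{Bernoulli} if it has the law of $S_i=F((Y_{i+j})_{j\in\mathbb Z})$ for some i.i.d.\ process $Y$ and measurable $F$. It is \emph{Kolmogorov} if its tail $\cT=\bigcap_g\sigma(S_{\le-g})$ is trivial. Define
\[v_m=\E\,\bar d\big(\law(S_1^m\mid S_{\le0}),\cP_m\big),\qquad t_b=\E\,\TV\big(\law(S_1^b\mid\cT),\cP_b\big).\]
A source is Kolmogorov if and only if $t_b=0$ for all $b$. Indeed, in that case the shift-invariant $\sigma$-field $\cT$ is independent of every finite block, and hence of itself. We use one deep result, the ``very weak Bernoulli'' criterion.

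\begin{theorem}[\cite{Orn74,OW74}; see {\cite[Chapter IV]{Shi96}}]\label{thm:ornstein}
A source is Bernoulli if and only if $\inf_m v_m=0$.
\end{theorem}

Finally, $H(S_1^n)/n$ converges to $H(S_1\mid S_{\le0})$ for every source. By the chain rule,
\begin{equation}\label{eq:past}
I_n:=I(S_1^n;S_{\le0})=H(S_1^n)-nH(S_1\mid S_{\le0})=o(n).
\end{equation}

\section{Characterizing the Transfer Theorem}

\subsection{A General Characterization}

In this subsection $\cP$ is arbitrary. We define two properties of $\cP$, neither of which mentions privacy:
\begin{align*}
\Gamma(\lambda)&=\sup_W\Big\{\shift_\Low(W)-\frac{I(S;W)}{\lambda n}\Big\},\\
\Lambda_\cF(\theta)&=\min_\nu\max_f\Big\{\shift_\cF(f(S))-\frac1\theta\Pr_{(x,x')\sim\nu}[f(x)\ne f(x')]\Big\}.
\end{align*}
Here $W$ ranges over random variables, $\nu$ over distributions on pairs of neighbors, and $f$ over partitions of $\cX^n$, with $f(x)$ the cell containing $x$. Thus $\Gamma$ is small when moving the posterior takes much information, and $\Lambda_\cF$ is small when it takes a partition with a large boundary.

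\begin{theorem}[General Characterization]\label{thm:general}
For every $\cP$ and all $\epsilon,\delta,\theta>0$,
\[\Gamma(\epsilon/2)\le\post_\Low(\epsilon,0)\le2\Gamma(2\epsilon),\qquad
\Lambda_\cF(\delta)\le\post_\cF(\epsilon,\delta)\le\Lambda_\cF(\theta)+\frac{2(\epsilon+\delta)}\theta .\]
\end{theorem}

We first explain why $\post$ is the quantity to characterize. The resampling lemma of \cite{JLN20} says that if $S'\sim\cQ_W$ is drawn after $W$, then $(S',W)$ has the law of $(S,W)$. So for any rule $w\mapsto q_w\in\cF$,
\begin{equation}\label{eq:resample}
\E[q_W(S)-q_W(\cP)]=\E[q_W(\cQ_W)-q_W(\cP)]\le\shift_\cF(W).
\end{equation}
Equality holds when $q_W$ is the first vertex of $\cF$, in some fixed order, that attains $d_\cF(\cQ_W,\cP)$. We call this vertex the \emph{witness} of $W$. It takes finitely many values, and by \eqref{eq:resample} and convexity it has the same shift as $W$.

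\begin{lemma}\label{lem:transfer}
For $\epsilon>0$ and $\delta\ge0$, \ $\gap_\cF(\epsilon,\delta)\le\post_\cF(\epsilon,\delta)\le\gap_\cF(3\epsilon,\delta)+3\Delta/\epsilon$.
\end{lemma}
\begin{proof}
Let $j$ maximize $|a_j-q_j(\cP)|$, and let $s$ be the sign of $a_j-q_j(\cP)$. Both are functions of $\Pi$, and
\[|a_j-q_j(\cP)|=s\,(a_j-q_j(S))+s\,(q_j(S)-q_j(\cP)).\]
The first term is at most the sample error. By resampling, the second has expectation $\E[s\,(q_j(\cQ_\Pi)-q_j(\cP))]\le\shift_\cF(\Pi)$. This proves the first inequality.

For the second, let $M$ be $(\epsilon,\delta)$-private and fix $\eta>0$. Consider a mechanism that answers two queries by adding Laplace noise of scale $\Delta/\epsilon$ and clipping to $[0,1]$. It also runs $M$, and writes the witness of $M(S)$ into the low-order digits of its first answer, changing that answer by at most $\eta$. This is $(3\epsilon,\delta)$-private by composition. Its expected sample error is at most $2\Delta/\epsilon+\eta$. An analyst who submits the witness as the second query obtains $\E[a_2-q_2(\cP)]\ge\shift_\cF(M(S))-\Delta/\epsilon$. Now let $\eta\to0$.
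\end{proof}

Next we show that any side information can be imitated privately, at a price proportional to its mutual information with the data.

\begin{lemma}\label{lem:privatize}
For every $W$ and $\epsilon>0$, \ $\post_\cF(\epsilon,0)\ge\shift_\cF(W)-2\Delta\, I(S;W)/\epsilon$.
\end{lemma}
\begin{proof}
Let $V$ be the witness of $W$ and let $u$ be its law. Write $\bar q=q-q(\cP)$ and $\lambda=\epsilon/(2\Delta)$. Let $M(x)$ output $q$ with probability $u(q)e^{\lambda\bar q(x)}/N(x)$, where $N(x)$ normalizes. Between neighbors, the numerator and denominator each change by a factor of at most $e^{\epsilon/2}$. So $M$ is $(\epsilon,0)$-private.

For every distribution $u'$ on the support of $u$,
\[\lambda\E_{q\sim u'}[\bar q(x)]-\KL(u'\,\|\,u)=\ln N(x)-\KL(u'\,\|\,M(x)).\]
Taking first $u'=M(x)$ and then $u'=\law(V\mid S=x)$ gives
\[\lambda\E_{q\sim M(x)}[\bar q(x)]\ \ge\ \ln N(x)\ \ge\ \lambda\E[\bar V(x)\mid S=x]-\KL\big(\law(V\mid S=x)\,\|\,u\big).\]
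Average over $x\sim\cP$. By \eqref{eq:resample}, the left side is at most $\lambda\,\shift_\cF(M(S))$ and the right side equals $\lambda\,\shift_\cF(W)-I(S;V)$. Finally, $I(S;V)\le I(S;W)$.
\end{proof}

In the other direction, the log-likelihood of a purely private transcript is itself a multiple of a low-sensitivity query. The information in the transcript is therefore controlled by its own shift.

\begin{lemma}\label{lem:info}
If $\Pi=M(S)$ and $M$ is $(\epsilon,0)$-private, then $I(S;\Pi)\le\epsilon n\cdot\shift_\Low(\Pi)\le\epsilon n$.
\end{lemma}
\begin{proof}
Let $L_\pi(x)$ be the logarithm of the density of $M(x)$ at $\pi$. Up to an additive constant, $L_\pi/(\epsilon n)$ lies in $\Low$. By Bayes' rule and Jensen's inequality,
\[\KL(\cQ_\pi\|\cP)=L_\pi(\cQ_\pi)-\ln\E_{\cP}e^{L_\pi}\le L_\pi(\cQ_\pi)-L_\pi(\cP)\le\epsilon n\,\bar d(\cQ_\pi,\cP).\]
Take the expectation over $\Pi$.
\end{proof}

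\begin{proof}[Proof of Theorem~\ref{thm:general}]
The bound $\Gamma(\epsilon/2)\le\post_\Low(\epsilon,0)$ is Lemma~\ref{lem:privatize} with $\Delta=1/n$. If $\Pi$ is $(\epsilon,0)$-private, then taking $W=\Pi$ and applying Lemma~\ref{lem:info} gives $\Gamma(2\epsilon)\ge\shift_\Low(\Pi)/2$.

By the minimax theorem there is a random partition $f$, independent of $S$, such that all neighbors $x,x'$ satisfy
\[\Lambda_\cF(\delta)\le\E_f[\shift_\cF(f(S))]-\Pr_f[f(x)\ne f(x')]/\delta.\]
If some pair is separated with probability more than $\delta$, the right side is negative for that pair, and the lower bound is trivial. Otherwise, publishing $(f,f(S))$ is $(0,\delta)$-private and has shift $\E_f[\shift_\cF(f(S))]\ge\Lambda_\cF(\delta)$.

For the last bound, let $M$ be $(\epsilon,\delta)$-private. Replacing its output by the witness, we may assume its range is finite. Correlated sampling \cite{KT02} gives a random function $f$ with $f(x)\sim M(x)$ and $\Pr_f[f(x)\ne f(x')]\le2\,\TV(M(x),M(x'))$ for all $x,x'$. By convexity, $\shift_\cF(M(S))\le\E_f[\shift_\cF(f(S))]$. Using the optimal $\nu$ in $\Lambda_\cF(\theta)$ bounds this by $\Lambda_\cF(\theta)+2(\epsilon+\delta)/\theta$.
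\end{proof}

\subsection{A Characterization for Pure Differential Privacy}

We now turn to stationary sources. Since $\Delta\to0$, Lemma~\ref{lem:transfer} lets us replace $\gap$ by $\post$ in both definitions of transfer.

\begin{theorem}[Transfer for Pure Privacy]\label{thm:pure}
For every source, every $\epsilon>0$ and all $1\le m\le n$,
\begin{equation}\label{eq:main}
v_n-\frac{2I_n}{\epsilon n}\ \le\ \post_\Low(\epsilon,0)\ \le\ 4v_m+\frac{m\epsilon}2+\frac{2(m-1)}n .
\end{equation}
Moreover, $\lim_{\epsilon\to0}\limsup_n\post_{\Win_b}(\epsilon,0)=t_b$ for every $b$. Consequently:
\begin{enumerate}
\item The source has pure transfer for $\Low$ if and only if it is Bernoulli.
\item It has pure transfer for every $\Win_b$ if and only if it is Kolmogorov.
\end{enumerate}
\end{theorem}

The upper bounds rest on the chain rule. Information about the whole dataset is shared out among its blocks, so a typical block receives little of it. For $g\ge b$ let
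\[t_{b,g}=\E\,\TV\big(\law(S_1^b\mid S_{\le b-g}),\cP_b\big).\]
By convexity and backward martingale convergence, $t_{b,g}$ decreases to $t_b$ as $g\to\infty$.

\begin{lemma}\label{lem:blocks}
Let $W$ be any random variable and let $I=I(S;W)$. For $1\le m\le n$ and $g\ge b$,
\[\shift_\Low(W)\le2v_m+\frac{m-1}n+\sqrt{\frac{mI}{2n}},\qquad
\shift_{\Win_b}(W)\le t_{b,g}+\sqrt{\frac{gI}{2n}} .\]
\end{lemma}
\begin{proof}
Let $N=\lfloor n/m\rfloor$, and cut the first $Nm$ coordinates into blocks $B_1,\dots,B_N$ of length $m$. Every distribution $\nu$ on these coordinates satisfies
\begin{equation}\label{eq:couple}
\bar d(\nu,\cP_m^{\otimes N})\le\frac1N\sum_{j=1}^N\E_\nu\,\bar d\big(\nu(B_j\mid B_1^{j-1}),\cP_m\big).
\end{equation}
To see this, generate the blocks in order, and at step $j$ couple $\nu(B_j\mid B_1^{j-1})$ optimally with $\cP_m$. The second block of each pair has law $\cP_m$ given all earlier steps, so these blocks are independent.

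By convexity and stationarity, $\E\,\bar d(\law(B_j\mid B_1^{j-1}),\cP_m)\le v_m$. By the triangle inequality, $\bar d\le\TV$ and Pinsker's inequality,
\[\E\,\bar d\big(\law(B_j\mid B_1^{j-1},W),\cP_m\big)\le v_m+\sqrt{I(B_j;W\mid B_1^{j-1})/2}.\]
These conditional informations sum to at most $I$. Apply \eqref{eq:couple} to both the prior and the posterior. By Cauchy--Schwarz, their expected distance on the first $Nm$ coordinates is at most $2v_m+\sqrt{I/(2N)}$. At most $m-1$ coordinates remain, and $\frac{Nm}n\sqrt{I/(2N)}\le\sqrt{mI/(2n)}$. This proves the first bound.

For the second, let $U_i=S_i^{i+b-1}$. Let $H_i$ list those of $U_{i-g},U_{i-2g},\dots$ that have positive index. Then $H_i$ is a function of $S_{\le i-1+b-g}$. In the same way as above,
\[\E\,\TV(\law(U_i\mid W),\cP_b)\le\E\,\TV(\law(U_i\mid H_i,W),\cP_b)\le t_{b,g}+\sqrt{I(U_i;W\mid H_i)/2}.\]
Within each residue class of $i$ modulo $g$, the informations sum to at most $I$. So they total at most $gI$. Sum over $i$, divide by $n$, and apply Cauchy--Schwarz.
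\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
The past $W=S_{\le0}$ has $\shift_\Low(W)=v_n$ and $I(S;W)=I_n$. So Lemma~\ref{lem:privatize} gives the lower bound in \eqref{eq:main}. For the upper bound, let $\Pi$ be $(\epsilon,0)$-private and put $s=\shift_\Low(\Pi)$. Lemmas~\ref{lem:info} and~\ref{lem:blocks} give
\[s\le2v_m+\frac{m-1}n+\sqrt{\frac{m\epsilon s}2}\le2v_m+\frac{m-1}n+\frac s2+\frac{m\epsilon}4,\]
which rearranges to the claim. By \eqref{eq:past} and \eqref{eq:main}, the limit $\lim_{\epsilon\to0}\limsup_n\post_\Low(\epsilon,0)$ lies between $\inf_mv_m$ and $4\inf_mv_m$. Part 1 now follows from Theorem~\ref{thm:ornstein}.

For window queries, stationarity and convexity give $\shift_{\Win_b}(S_{\le0})\ge\frac{n-b+1}n\,t_b$. The same three lemmas yield
\[\frac{n-b+1}n\,t_b-\frac{2bI_n}{\epsilon n}\le\post_{\Win_b}(\epsilon,0)\le t_{b,g}+\sqrt{g\epsilon/2}.\]
Let $n\to\infty$, then $\epsilon\to0$, then $g\to\infty$.
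\end{proof}

\begin{remark}
Three examples locate the boundary.
\begin{enumerate}
\item For i.i.d.\ data, $m=1$ gives a gap of at most $\epsilon/2$, which is the usual rate. The upper bound in \eqref{eq:main} never depends on $|\cX|$.
\item A stationary Gaussian process with a spectral density is a moving average of i.i.d.\ variables. Any finite quantization of it is therefore Bernoulli and has pure transfer, however slowly its correlations decay.
\item Color $\mathbb Z$ with fair coin flips, run a simple random walk, and let $S_i$ record the $i$th step and the color seen. This source is Kolmogorov \cite{Mei74} but not Bernoulli \cite{Kal82}. On it, pure privacy protects window queries of every fixed width. Yet for every $\epsilon>0$, some $\epsilon$-private mechanism overfits a low-sensitivity query by $\inf_m v_m-o(1)$, and this infimum is positive.
\end{enumerate}
\end{remark}

\subsection{Approximate Differential Privacy}\label{sec:approx}

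Lemma~\ref{lem:info} fails when $\delta>0$. What matters now is whether distant records can serve as a checksum for the present one.

\begin{definition}
For $g\ge1$ let $r(g)=I(S_0;S_{\ge g}\mid S_{<0})$. The \emph{long-range redundancy} of the source is the decreasing limit $\rho=\lim_{g\to\infty}r(g)$.
\end{definition}

\begin{theorem}[Transfer for Approximate Privacy]\label{thm:approx}
A source with $\rho=0$ has approximate transfer for $\Low$ if and only if it is Bernoulli. It has approximate transfer for every $\Win_b$ if and only if it is Kolmogorov.
\end{theorem}

We need two standard facts. First, for any random variables $U,V,O$,
\begin{equation}\label{eq:swap}
\E\,\TV\big(\law(U\mid V,O),\law(U\mid O)\big)=\E\,\TV\big(\law(V\mid U,O),\law(V\mid O)\big).
\end{equation}
Both sides equal the expected distance, given $O$, between the joint law of $(U,V)$ and the product of its marginals. Second, if $U$ takes values in $\cX$ and the quantity in \eqref{eq:swap} is at most $\theta$, then
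\begin{equation}\label{eq:fano}
I(U;V\mid O)\le\omega(\theta):=\theta\ln|\cX|+2\sqrt\theta .
\end{equation}
Indeed, by Fano's inequality, two laws at distance $t$ have entropies within $t\ln|\cX|+H_2(t)\le\omega(t)$, where $H_2$ is the binary entropy. The function $\omega$ is concave and increasing.

\begin{lemma}\label{lem:local}
Let $\Pi=M(S)$ with $M$ $(\epsilon,\delta)$-private. Let $O$ consist of all coordinates of the source outside a fixed set of size $g$, and let $U$ be a finite block of the source. Then
\[\E\,\TV\big(\law(U\mid\Pi,O),\law(U\mid O)\big)\le g(\epsilon+\delta).\]
\end{lemma}
\begin{proof}
Both $\law(\Pi\mid U,O)$ and $\law(\Pi\mid O)$ are mixtures of the laws $M(x)$ over datasets $x$ consistent with $O$. Any two such datasets differ in at most $g$ coordinates, so these laws are within $g(\epsilon+\delta)$ of each other. Apply \eqref{eq:swap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
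Approximate transfer implies pure transfer, so necessity follows from Theorem~\ref{thm:pure}. For sufficiency, let $\Pi$ be $(\epsilon,\delta)$-private, fix $g$, and put $O_i=(S_{<i},S_{\ge i+g})$. Then
\begin{align*}
I(S;\Pi)\le I(S;\Pi,S_{\le0})&=I_n+\sum_{i=1}^nI(S_i;\Pi\mid S_{<i})\\
&\le I_n+\sum_{i=1}^n\big(I(S_i;S_{\ge i+g}\mid S_{<i})+I(S_i;\Pi\mid O_i)\big)\\
&\le I_n+n\,r(g)+n\,\omega\big(g(\epsilon+\delta)\big).
\end{align*}
The last line uses Lemma~\ref{lem:local} and \eqref{eq:fano}. Let $n\to\infty$, then $\epsilon,\delta\to0$, then $g\to\infty$. This gives
\[\lim_{\epsilon,\delta\to0}\limsup_n\,\sup_M\ I(S;M(S))/n\le\rho=0.\]
By Lemma~\ref{lem:blocks}, the corresponding limits of $\post_\Low$ and $\post_{\Win_b}$ are at most $2\inf_mv_m$ and $t_b$.
\end{proof}

\begin{remark}
The hypothesis $\rho=0$ covers the standard models of dependence.
\begin{enumerate}
\item The chain rule gives $\sum_{g\ge1}r(g)\le I(S_{\le0};S_{\ge1})$. So $\rho=0$ whenever past and future have finite mutual information. This includes all finite-state hidden Markov sources.
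\item A source is \emph{$\beta$-mixing} if $\beta(g)=\E\,\TV(\law(S_{\ge g}\mid S_{\le0}),\law(S_{\ge g}))$ tends to $0$. Then \eqref{eq:swap} and \eqref{eq:fano} give $r(g)\le\omega(2\beta(g))$, and coupling the coordinates from $g$ onward gives $v_m\le g/m+\beta(g)$. So every $\beta$-mixing source has approximate transfer for $\Low$.
\end{enumerate}
\end{remark}

The hypothesis cannot be dropped, even when $\delta$ is far smaller than is customary.

\begin{theorem}[Pure and Approximate Privacy Differ]\label{thm:sep}
Let $\delta_n\in(0,1)$ satisfy $\ln(1/\delta_n)=o(n)$. There are a Bernoulli source on four symbols and a sequence $\epsilon_n\to0$ such that $\limsup_n\post_{\Win_1}(\epsilon_n,\delta_n)\ge1/2$.
\end{theorem}

Since $\Win_1\subseteq\Low$, the same holds for $\Low$. The source comes from the following lemma, which is proved in Appendix~\ref{app:code}.

\begin{lemma}\label{lem:code}
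Let $R(n)=o(n)$ be positive integers. There is a Bernoulli source $S_i=(Z_i,C_i)\in\{\pm1\}^2$, with the $Z_i$ independent and uniform, that has the following property. Along an infinite sequence of lengths $n$, there are sets $T\subseteq\{1,\dots,n\}$ and $G\subseteq\cX^n$ with $|T|/n\to1$ and $\cP_n(G)\to1$, such that any two members $(z,c),(z',c')$ of $G$ within Hamming distance $2R(n)$ satisfy $z_T=z'_T$.
\end{lemma}

For such an $n$, write $R=R(n)$. Let $D(x)$ be the Hamming distance from $x$ to $G$, and let $\phi(x)\in\{\pm1\}^T$ be the string $z_T$ of a nearest member of $G$. If $x,x'$ are neighbors and $D(x)\le R-1$, their nearest members are within $(R-1)+1+R=2R$ of each other. Hence, for neighbors,
\begin{equation}\label{eq:stable}
\phi(x)=\phi(x')\quad\text{or}\quad\min\{D(x),D(x')\}\ge R .
\end{equation}
For $y\in\{\pm1\}^T$, define the \emph{matching query} $q^y(z,c)=\frac1n|\{t\in T:z_t=y_t\}|$. It lies in $\Win_1$ and has mean $|T|/(2n)$. Its value is $|T|/n$ whenever $z_T=y$.

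\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Put $A_n=\max\{\ln(1/\delta_n),\sqrt n\}$, $\epsilon_n=\sqrt{A_n/n}$ and $R(n)=\lceil2\sqrt{nA_n}\,\rceil$. Then $\epsilon_n\to0$, $R(n)=o(n)$ and $\epsilon_nR/2\ge A_n$. Take the source from Lemma~\ref{lem:code}.

We use propose-test-release \cite{DL09}. The mechanism outputs $\phi(x)$ if $D(x)+\mathrm{Lap}(1/\epsilon_n)<R/2$, and $\bot$ otherwise. Consider two neighbors. In the first case of \eqref{eq:stable}, both outputs are the same function of an $\epsilon_n$-private test. In the second, both are $\bot$ except with probability $e^{-A_n}\le\delta_n$. So the mechanism is $(\epsilon_n,\delta_n)$-private.

When $S\in G$, the output is $Z_T$ with probability at least $1-e^{-A_n}$. Associate $q^y$ with the output $y$, and the zero query with $\bot$. By \eqref{eq:resample}, the shift is at least $|T|/(2n)-o(1)=1/2-o(1)$.
\end{proof}

This range of $\delta_n$ is the largest possible in the sense that exponentially small $\delta$ behaves like $\delta=0$; see Appendix~\ref{app:small}.

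\section{Applications: The Gaussian Mechanism}

The Gaussian mechanism answers a query $q$ with $q(S)+\mathcal N(0,\sigma^2)$, which we clip to $[0,1]$. Our results show when it keeps the nearly quadratic query budget that it has on independent data, and that it can lose that budget.

\begin{theorem}\label{thm:gauss}
\begin{enumerate}
\item Fix a Bernoulli source with $\rho=0$, and let $k\ln(2k)=o(n^2)$. With $\sigma=(k/(n^2\ln(2k)))^{1/4}$, the Gaussian mechanism answers $k$ adaptive low-sensitivity queries with $\E\max_j|a_j-q_j(\cP)|=o(1)$, uniformly over analysts.
\item There is a Bernoulli source with the following property. For infinitely many $n$ and every $\sigma\le1$, an analyst making $O(n\ln^3n)$ low-sensitivity queries forces error $1/2-o(1)$ with probability at least $1/2-o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For part 1, the expected sample error is at most $\sigma\sqrt{2\ln(2k)}=o(1)$. By the chain rule, the transcripts on neighboring datasets have divergence at most $k/(2n^2\sigma^2)=o(1)$. By Pinsker's inequality, the interaction is $(0,o(1))$-private. Apply Theorem~\ref{thm:approx}.

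For part 2, use Lemma~\ref{lem:code} with $R(n)=\lceil n/\ln n\rceil$ for $n\ge2$. For $t\in T$ let
\[q_t(x)=\tfrac12+\phi(x)_t\cdot\max\{R-D(x),0\}/n .\]
By \eqref{eq:stable}, this is a low-sensitivity query once $R\le n/2$. If $S\in G$, then $q_t(S)=\frac12+Z_tR/n$. An answer then falls on the side of $\frac12$ indicated by $Z_t$ with probability at least $\frac12+\frac R{3n}$.

The analyst asks each $q_t$ a total of $\lceil9\ln^3n\rceil$ times and takes a majority vote. By Hoeffding's inequality each vote errs with probability at most $n^{-2}$, so the analyst learns $y=Z_T$ with probability $1-o(1)$. It then asks $q^y$. With probability at least $1/2$ the answer is at least $|T|/n$, while the mean is $|T|/(2n)$.
\end{proof}

In part 1 the mechanism uses all the records and needs no knowledge of the dependence.

\section{Discussion}

Viewed through the posterior, the transfer theorem is a statement about how hard a prior is to move. For pure privacy on stationary data, this leaves a simple test: a private analyst can overfit exactly when an observer of the infinite past could. Approximate privacy is vulnerable to a second feature of the data, its redundancy. On independent data a tiny $\delta$ has almost no effect on generalization, whereas on dependent data it can decide whether there is any guarantee at all.

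Two questions remain. For sources with $\rho>0$, our only exact criterion for approximate transfer is the isoperimetric one in Theorem~\ref{thm:general}. We do not know whether it matches a classical ergodic property. Also, our bounds are on expected error, and we have not determined the best tail bounds for a given decay of $v_m$.

\begin{thebibliography}{99}\small
\bibitem{Aus18} T.~Austin. Measure concentration and the weak Pinsker property. \emph{Publ.\ Math.\ IH\'ES}, 2018.
\bibitem{BF16} R.~Bassily and Y.~Freund. Typical stability. arXiv:1604.03336, 2016.
\bibitem{BNS16} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016.
\bibitem{De12} A.~De. Lower bounds in differential privacy. \emph{TCC}, 2012.
\bibitem{DFH15a} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.
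\bibitem{DFH15b} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}, 2015.
\bibitem{DL09} C.~Dwork and J.~Lei. Differential privacy and robust statistics. \emph{STOC}, 2009.
\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{GK17} A.~Ghosh and R.~Kleinberg. Inferential privacy guarantees for differentially private mechanisms. \emph{ITCS}, 2017.
\bibitem{JLN20} C.~Jung, K.~Ligett, S.~Neel, A.~Roth, S.~Sharifi-Malvajerdi, and M.~Shenfeld. A new analysis of differential privacy's generalization guarantees. \emph{ITCS}, 2020. arXiv:1909.03577.
\bibitem{Kal82} S.~Kalikow. $T,T^{-1}$ transformation is not loosely Bernoulli. \emph{Ann.\ of Math.}, 1982.
\bibitem{KM10} S.~Kalikow and R.~McCutcheon. \emph{An Outline of Ergodic Theory}. Cambridge University Press, 2010.
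\bibitem{KT02} J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships. \emph{J.\ ACM}, 2002.
\bibitem{KSS22} A.~Kontorovich, M.~Sadigurschi, and U.~Stemmer. Adaptive data analysis with correlated observations. \emph{ICML}, 2022.
\bibitem{Mar96} K.~Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. \emph{Ann.\ Probab.}, 1996.
\bibitem{MS94} K.~Marton and P.~Shields. The positive-divergence and blowing-up properties. \emph{Israel J.\ Math.}, 1994.
\bibitem{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem{Mei74} I.~Meilijson. Mixing properties of a class of skew-products. \emph{Israel J.\ Math.}, 1974.
\bibitem{Orn74} D.~Ornstein. \emph{Ergodic Theory, Randomness, and Dynamical Systems}. Yale University Press, 1974.
\bibitem{OW74} D.~Ornstein and B.~Weiss. Finitely determined implies very weak Bernoulli. \emph{Israel J.\ Math.}, 1974.
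\bibitem{OW75} D.~Ornstein and B.~Weiss. Every transformation is bilaterally deterministic. \emph{Israel J.\ Math.}, 1975.
\bibitem{RCS25} E.~Rapoport, E.~Cohen, and U.~Stemmer. Tight bounds for answering adaptively chosen concentrated queries. arXiv:2507.13700, 2025.
\bibitem{RRST16} R.~Rogers, A.~Roth, A.~Smith, and O.~Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. \emph{FOCS}, 2016.
\bibitem{RZ16} D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.
\bibitem{SL19} M.~Shenfeld and K.~Ligett. A necessary and sufficient stability notion for adaptive generalization. \emph{NeurIPS}, 2019.
\bibitem{Shi96} P.~Shields. \emph{The Ergodic Theory of Discrete Sample Paths}. AMS, 1996.
\bibitem{VW08} S.~Verd\'u and T.~Weissman. The information lost in erasures. \emph{IEEE Trans.\ Inform.\ Theory}, 2008.
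\bibitem{XR17} A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. \emph{NeurIPS}, 2017.
\end{thebibliography}

\appendix

\section{Extensions}

\subsection{Protecting Every Window}

Transfer for window queries requires the posterior to be close to the prior on \emph{most} windows. One can ask for closeness on \emph{every} window. This is a total variation form of inferential privacy, which Ghosh and Kleinberg \cite{GK17} bounded for pure privacy under positive affiliation or weak influence. Define
\[\mathrm{leak}_b(\epsilon,\delta)=\sup\ \E\,\TV\big(\law(S_i^{i+b-1}\mid M(S)),\cP_b\big),\]
where the supremum is over $n$, windows inside $\{1,\dots,n\}$, and $(\epsilon,\delta)$-private $M$. The \emph{two-sided tail} of the source is $\bigcap_g\sigma(S_i:|i|\ge g)$.

\begin{theorem}\label{thm:record}
If the two-sided tail is trivial, then $\mathrm{leak}_b(\epsilon,\delta)\to0$ as $\epsilon,\delta\to0$, for every $b$. Otherwise there are $b$ and $\kappa>0$ with $\mathrm{leak}_b(\epsilon,0)\ge\kappa$ for every $\epsilon>0$.
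\end{theorem}
\begin{proof}
Let $U$ be the window, and let $O$ consist of the coordinates at distance more than $g$ from it. By convexity and Lemma~\ref{lem:local},
\[\E\,\TV(\law(U\mid M(S)),\cP_b)\le(b+2g)(\epsilon+\delta)+\E\,\TV(\law(U\mid O),\cP_b).\]
The last term depends only on $b$ and $g$. If the two-sided tail is trivial, it tends to $0$ as $g\to\infty$ by backward martingale convergence.

Otherwise, let $A\subseteq\cX^{\mathbb Z}$ be a two-sided tail event with $0<\Pr[A]<1$. It is not independent of itself, so there is an event $B$, determined by a window of some length $b$, with $\kappa=|\mathrm{Cov}(\mathbf 1_A,\mathbf 1_B)|>0$. Fix $\gamma>0$ and $R>0$. Choose nonempty compact sets $K_1\subseteq A$ and $K_0\subseteq A^c$ of total probability at least $1-\gamma$.

Consider the set of pairs in $K_1\times K_0$ that differ in at most $R$ positions of $[-m,m]$. These sets are compact and decrease with $m$. Their intersection is empty, because changing finitely many coordinates does not affect membership in $A$. So the set is empty for some $m$, which we take large enough that $[-m,m]$ contains the window of $B$.

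By stationarity we may treat $S_{-m}^m$ as the dataset. Compute its Hamming distance to the projection of $K_1$, add $\mathrm{Lap}(1/\epsilon)$, and let $\Pi\in\{0,1\}$ indicate that the result is below $R/2$. This is $(\epsilon,0)$-private, and $\Pr[\Pi\ne\mathbf 1_A]\le\gamma+e^{-\epsilon R/2}$. Therefore
\[\mathrm{leak}_b(\epsilon,0)\ge\E\big|\Pr[B\mid\Pi]-\Pr[B]\big|\ge|\mathrm{Cov}(\Pi,\mathbf 1_B)|\ge\kappa-\gamma-e^{-\epsilon R/2}.\]
Let $\gamma\to0$ and $R\to\infty$.
\end{proof}

\subsection{Exponentially Small $\delta$}\label{app:small}

\begin{lemma}
Fix $0<\epsilon<c$. If $\Pi=M(S)$ and $M$ is $(\epsilon,e^{-cn})$-private, then $I(S;\Pi)\le\epsilon n+o(n)$, uniformly in $M$ and $\cP$.
\end{lemma}
\begin{proof}
Let $\delta'=ne^{(\epsilon-c)n}$. Group privacy gives $\Pr[M(x)\in E]\le e^{\epsilon n}\Pr[\Pi\in E]+\delta'$ for every $x$ and $E$. Let $\iota=\ln(\cQ_\Pi(S)/\cP(S))$, so that $\E\iota=I(S;\Pi)$, and let $B$ be the event $\iota>\epsilon n+\ln2$. Under the product of the marginals of $S$ and $\Pi$, this event has probability at most $e^{-\epsilon n}\Pr[B]/2$. So $\Pr[B]\le\Pr[B]/2+\delta'$, that is, $\Pr[B]\le2\delta'$.

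Write $p_x=\Pr[B,\,S=x]\le\cP(x)$. Since $\iota\le\ln(1/\cP(S))$,
\[\E[\iota\mathbf 1_B]\le\sum_xp_x\ln(1/p_x)\le\Pr[B]\,n\ln|\cX|+1 .\]
Thus $I(S;\Pi)\le\epsilon n+2+2\delta'n\ln|\cX|$.
\end{proof}

Together with Lemma~\ref{lem:blocks}, this shows that both equivalences of Theorem~\ref{thm:pure} remain true for every source when $\delta=0$ is replaced by $\delta=e^{-cn}$.

\section{Details from Section~\ref{sec:approx}}\label{app:code}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
\emph{The source.} Let the $Z_i$ be uniform signs, and let the \emph{levels} $J_i$ satisfy $\Pr[J_i=\ell]=2^{-\ell}$ for $\ell\ge1$. All of these are independent. Given integers $m_\ell$ and functions $h_\ell:\{\pm1\}^{m_\ell}\to\{\pm1\}$, set
\[C_i=h_\ell(Z_{i-m_\ell},\dots,Z_{i-1})\quad\text{where }\ell=J_i .\]
For every fixed choice of the $m_\ell$ and $h_\ell$, this is a stationary coding of an i.i.d.\ process. We will draw the $h_\ell$ independently and uniformly at random, and fix them at the end.

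\emph{The set $G$.} Fix $\ell$. Write $m=m_\ell$, $p=2^{-\ell}$, $n=\ell m$, $R=R(n)$ and $T=\{m+1,\dots,n-m\}$. Since $R(n)=o(n)$, we have $16R\le pm$ for all large $m$, and we assume this. For $m<i\le n$ let $w_i(z)=(z_{i-m},\dots,z_{i-1})$. For $t\in T$ let
\[\sigma_t(z,c)=\frac1m\sum_{i=t+1}^{t+m}c_i\,h_\ell(w_i(z)).\]
Every window in this sum contains position $t$. Let $G$ be the set of $(z,c)$ such that:
\begin{enumerate}
\item[(i)] $\sigma_t(z,c)\ge3p/4$ for every $t\in T$;
\item[(ii)] $\sigma_t(z',c)\le p/4$ for every $t\in T$ and every $z'$ within distance $2R$ of $z$ with $z'_t\ne z_t$.
\end{enumerate}
Suppose $(z,c),(z',c')\in G$ are within distance $2R$, and $z_t\ne z'_t$ for some $t\in T$. Then $\sigma_t(z',c')-\sigma_t(z',c)\ge p/2$. But $c$ and $c'$ differ in at most $2R$ places, so this difference is at most $4R/m\le p/4$. This contradiction shows that $G$ has the required separation property.

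\emph{The probability of $G$.} Consider two events.
\begin{itemize}
\item $E_1$: the windows $w_i(Z)$, $m<i\le n$, are at pairwise distance more than $m/4$.
\item $E_2$: for every $t\in T$, at least $7pm/8$ of the levels $J_{t+1},\dots,J_{t+m}$ equal $\ell$.
\end{itemize}
For a fixed $s\ge1$, the products $Z_jZ_{j+s}$ are independent uniform signs. So the distance between two windows is binomial with parameters $m$ and $1/2$. Hoeffding's inequality gives $\Pr[E_1^c]\le n^2e^{-m/8}$ and $\Pr[E_2^c]\le ne^{-p^2m/32}$.

Condition on $Z$ and $J$ satisfying both events, and on every $h_j$ with $j\ne\ell$. This fixes $C_i$ whenever $J_i\ne\ell$. By $E_1$, the values $h_\ell(w_i(Z))$ are independent uniform signs. In the sum defining $\sigma_t(Z,C)$, the terms with $J_i=\ell$ equal $1$, and the others are independent uniform signs. The latter sum to less than $-pm/8$ with probability at most $e^{-p^2m/128}$. So (i) fails with probability at most $ne^{-p^2m/128}$.

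For (ii), fix $t$ and $z'$, and consider the windows $w_i(z')$ for $t<i\le t+m$. Each is within $2R$ of $w_i(Z)$, and $4R\le m/4$. By $E_1$, they are distinct from each other and from every $w_j(Z)$ with $j\ne i$. Each also differs from $w_i(Z)$ at position $t$. The values $h_\ell(w_i(z'))$ are therefore independent uniform signs, independent of $C_{m+1},\dots,C_n$. Hence $\Pr[\sigma_t(z',C)>p/4]\le e^{-p^2m/32}$. There are at most $n\,e^{nH_2(2R/n)}$ pairs $(t,z')$.

Altogether, over the source and the random functions,
\[\Pr[S\notin G]\le n^2e^{-m/8}+2ne^{-p^2m/128}+n\,e^{nH_2(2R/n)-p^2m/32}.\]

\emph{Fixing the parameters.} This bound does not involve $m_j$ for $j\ne\ell$. For fixed $\ell$ it tends to $0$ as $m\to\infty$, because $n=\ell m$ and $R/n\to0$. Choose $m_\ell$ so that it is at most $4^{-\ell}$, and write $n_\ell$ and $G_\ell$ for the resulting length and set. Then
\[\E_{h}\Big[\sum_{\ell\ge1}2^\ell\,\Pr\big[S_1^{n_\ell}\notin G_\ell\ \big|\ h\big]\Big]\le1 .\]
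So some fixed choice of $h=(h_\ell)_{\ell\ge1}$ has $\cP_{n_\ell}(G_\ell)\ge1-2^{-\ell}$ for every $\ell$. Finally, $n_\ell\to\infty$, and $|T|/n_\ell=1-2/\ell$ for $\ell\ge2$.
\end{proof}

\end{document}
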